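# On the average-case non-ergodic convergence rate of the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the squared residual of the alternating direction method of multipliers (ADM) decays like $1/t$. We show that the unmodified method is faster when one constraint matrix is Gaussian and the dimension $N$ is large. For convex problems whose four scalar state equations have a nondegenerate solution, the squared distance of the last iterate to the solution is $O(1/t)$ and the squared residual is $O(1/t^2)$. For problems that also separate by coordinates, the rates are $O(1/t^2)$ and $O(1/t^3)$. The constants are dimension-free. The bounds hold with high probability, up to additive terms that vanish as $N\to\infty$, for the linearized ADM and, when the matrix is tall, for the original ADM. For a standard model of random linear programs we verify the assumptions. We also prove that, for $t$ up to a small power of $N$, the distance attained there by the linearized ADM has optimal order among all methods based on matrix-vector products.

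**Keywords.** Alternating direction method of multipliers, convergence rate, non-ergodic, average-case analysis, Gaussian matrices.

## 1 Introduction

The alternating direction method of multipliers (ADM) is usually stopped at its last iterate, although worst-case theory favors the average of the iterates. We study this discrepancy for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $A\in\Re^{m\times n}$, the functions $\theta_1,\theta_2$ are finite and convex, and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. The scheme is

$$\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\ \theta_1(x)+\tfrac\beta2\|Ax+By^k-b-\lambda^k/\beta\|^2+\tfrac12\|x-x^k\|_G^2,\\
y^{k+1}&\in\arg\min_{y\in\mathcal Y}\ \theta_2(y)+\tfrac\beta2\|Ax^{k+1}+By-b-\lambda^k/\beta\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{1.2}$$

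The choice $G=0$ is the original ADM. The choice $G=rI-\beta A^TA$ is the linearized ADM, also called the split inexact Uzawa method.

Let $w=(x,y,\lambda)$ and $H=\mathrm{diag}(G,\beta B^TB,I/\beta)$. He and Yuan [10] proved that $\|w^t-w^{t+1}\|_H^2=O(1/t)$. This gives $O(t^{-1/2})$ for the objective error and the constraint violation, whereas averaging gives $O(1/t)$. Their exponent is sharp in the worst case [6, 7]. A squared residual of $O(1/t^2)$ is available if the method is modified by Halpern's anchoring; see [6].

Beyond the worst case, local linear rates have instance-dependent constants [8]. Probabilistic bounds for related methods on games and linear programs grow polynomially with the dimension [1, 17]. Dimension-free average-case rates are known for quadratic problems [12], where the iteration is linear.

Our purpose is to obtain dimension-free average-case rates for the nonlinear, nonsmooth iteration (1.2). Only $A$ is random. Under assumptions (A0)–(A2) below, Theorem 6.1 gives the following orders.

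| Problem | Squared distance to the solution | Squared residual |
|---|---|---|
| General convex | $1/t$ | $1/t^2$ |
| Separable by coordinates | $1/t^2$ | $1/t^3$ |
| Quadratic loss, convex regularizer | $e^{-ct}$ | $e^{-ct}$ |

Thus the last iterate recovers the ergodic rate in the first case and exceeds it in the others. For random linear programs, Theorem 7.1 shows that no acceleration based on matrix-vector products improves the order of the distance. The two columns hold up to additive terms $N^{-\gamma}$ and $N^{-\gamma}/t$, where $N=m+n$. Our exponent $\gamma$ is very small, so these are results about the high-dimensional regime.

We use Gordon's comparison theorem [9] in the manner of [11, 13, 14], and the Gaussian conditioning technique of [2, 3]. The lower bound follows the approach of [5] to first-order methods. The main new step is an inequality whose indefinite term telescopes along the ADM trajectory. This use of a cross term is in the spirit of hypocoercivity [16].

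## 2 Preliminaries

### 2.1 Notations

The entries of $A$ are independent $\mathcal N(0,1/N)$ variables. The other data in (1.1) and $w^0$ are deterministic. We assume that $\theta_2(y)+\frac\beta2\|By-q\|^2$ attains its minimum on $\mathcal Y$ for every $q$.

Throughout, $\{i,j\}=\{1,2\}$, $n_1=n$, $n_2=m$, and $g_i\sim\mathcal N(0,I_{n_i}/N)$. Put $A_1=-A$, $A_2=A^T$, and

$$\varphi_1=\theta_1+\iota_{\mathcal X},\qquad \varphi_2(\lambda)=\sup_{y\in\mathcal Y}\{\lambda^T(By-b)-\theta_2(y)\}.$$

Both functions are proper, closed and convex. By the attainment assumption and Minty's theorem, $\partial\varphi_2(\lambda)$ consists of the vectors $By-b$ with $y$ a maximizer. Hence $z=(z_1,z_2)=(x,\lambda)$ extends to a saddle point of (1.1) exactly when

$$A_jz_j\in\partial\varphi_i(z_i),\qquad i=1,2.$$

We then call $z$ a *solution*. It is an *$\epsilon$-solution* if there are $u_i\in\partial\varphi_i(z_i)$ with $\|u_i-A_jz_j\|\le\epsilon$ for both $i$. The Fenchel–Young gap is

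$$D_i(z,u)=\varphi_i(z)+\varphi_i^*(u)-z^Tu\ge0,\qquad z,u\in\Re^{n_i}.$$

If $u\in\partial\varphi_i(z)$ and $u'\in\partial\varphi_i(z')$, then

$$D_i(z,u')+D_i(z',u)=(z-z')^T(u-u').\tag{2.1}$$

### 2.2 Assumptions

For $\chi_i>0$, define

$$Z_i(\xi)=(\partial\varphi_i+\chi_iI)^{-1}(\xi),\qquad U_i(\xi)=\xi-\chi_iZ_i(\xi)\in\partial\varphi_i(Z_i(\xi)),$$

$$\begin{aligned}
\psi_i(\xi,\tau)&=\min_z\{D_i(z,U_i(\xi))+\|z-(1+\tau)Z_i(\xi)\|^2\},\\
\bar\psi_i(\xi,\tau)&=\min_u\{D_i(Z_i(\xi),u)+\|u-(1+\tau)U_i(\xi)\|^2\}.
\end{aligned}$$

Fix $L\ge3$. We assume the following.

**(A0)** We have $\beta\in[1/L,L]$ and $\|x^0\|,\|\lambda^0\|,\|By^0-b\|\le L$. Either $G=rI-\beta A^TA$ with $3\beta\le r\le L\beta$, or $G=0$ and $m\ge(1+1/L)n$.

**(A1)** There are $\rho_1,\rho_2,\chi_1,\chi_2\in[1/L,L]$ such that

$$\mathbb E\|Z_i(\rho_jg_i)\|^2=\rho_i^2,\qquad \mathbb E\,g_i^TZ_i(\rho_jg_i)=\chi_j\rho_j,\qquad i=1,2.$$

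**(A2)** For $i=1,2$ and $|\tau|\le1$,

$$\mathbb E\,\psi_i(\rho_jg_i,\tau)+\mathbb E\,\bar\psi_j(\rho_ig_j,\tau)\ge\tau^2/L.$$

The equations in (A1) are the usual state equations of a Gaussian convex program; compare [13]. They predict primal and dual solutions of norms $\rho_1$ and $\rho_2$, so cases with a vanishing or unbounded solution are excluded. Condition (A2) is one-dimensional: it says that rescaling the predicted solution has a cost. Neither condition involves the realization of $A$. Section 7 verifies both for concrete classes.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $L$. *With high probability* means with probability at least $1-Ce^{-c\sqrt N}$. We may therefore assume that $N$ is large.

Divide $x,B,b$ by $\rho_1$, divide $\lambda$ by $\rho_2$ and the objective by $\rho_1\rho_2$, and multiply $\beta,G$ by $\rho_1/\rho_2$. This preserves (1.2) and the assumptions, with a larger $L$ and with $\chi_i$ replaced by $\chi_i\rho_i/\rho_j$. In the analysis we thus take $\rho_1=\rho_2=1$.

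The maps $\chi_iZ_i$ and $U_i$ are nonexpansive. Hence (A1) gives $\|Z_i(0)\|\le C$ and

$$\chi_1\chi_2=\mathbb E\,g_i^T\chi_i\big(Z_i(g_i)-Z_i(0)\big)\le n_i/N.\tag{2.2}$$

For $\delta\in[0,2]$, let $g,g'$ be jointly Gaussian copies of $g_i$ with correlation $1-\delta^2/2$. Define

$$\mathcal D_i(\delta)=\mathbb E\,D_i(Z_i(g),U_i(g')),\qquad W_i(\delta)=\tfrac12\mathbb E\|Z_i(g)-Z_i(g')\|^2.$$

Since $\mathbb E(g-g')^T(Z_i(g)-Z_i(g'))=\chi_j\delta^2$, identity (2.1) yields

$$\chi_iW_i(\delta)+\mathcal D_i(\delta)=\chi_j\delta^2/2.\tag{2.3}$$

### 2.3 Worst-case Estimates for (1.2)

Let $J=G+\beta A^TA$. By the standard singular value bounds [15], with high probability $\|A\|\le3/2$ and $J\succeq cI$. On this event $G\succeq cI$ in the linearized case.

With $u_2^k=By^k-b$, the scheme reads

$$\begin{aligned}
&u_1^k:=Gx^{k-1}+A^T(\lambda^{k-1}-\beta u_2^{k-1})-Jx^k\in\partial\varphi_1(x^k),\\
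&\lambda^k+\beta u_2^k=\lambda^{k-1}-\beta Ax^k,\qquad u_2^k\in\partial\varphi_2(\lambda^k).
\end{aligned}\tag{2.4}$$

So one iteration is a $C$-Lipschitz map of $(x,u_2,\lambda)$.

Given a solution $z^*$ and a corresponding saddle point $w^*$, write $u_i^*=A_jz_j^*$ and

$$a^k=z^k-z^*,\quad d^k=u^k-u^*,\quad \Delta^k=z^{k-1}-z^k,\quad v_i^k=u_i^k-A_jz_j^k,$$

$$h_k=\|w^k-w^*\|_H^2,\qquad \sigma_k=\|w^{k-1}-w^k\|_H^2.$$

We often omit the superscript $k$. Note that $v_i=d_i-A_ja_j$, so $a^Tv=a^Td\ge0$.

**Proposition 2.1** *On the above event, suppose that $\|z_i^*\|\le2$ for both $i$. Then $h_1\le C$, and for $k\ge2$,*

$$v_1^k=J\Delta_1^k+A^T(\Delta_2^k-\Delta_2^{k-1}),\qquad v_2^k=\Delta_2^k/\beta,\tag{2.5}$$

$$h_{k-1}-h_k\ge\sigma_k+2(a^k)^Td^k,\qquad \sigma_k\le\sigma_{k-1},\tag{2.6}$$

$$\|v^k\|^2\le C\sigma_k,\quad \|\Delta^k\|^2\le C\sigma_{k-1},\quad \|a^k\|^2\le Ch_{k-1},\quad h_k\le C(\|a^k\|^2+\sigma_k).\tag{2.7}$$

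**Proof.** The bound on $h_1$ follows from the Lipschitz property, and (2.5) follows from (2.4).

Put $\Delta u=u_2^{k-1}-u_2^k$. Then $v_1=G\Delta_1-\beta A^T\Delta u$ and $Aa_1=v_2-d_2$. Therefore

$$a^Tv=(w^k-w^*)^TH(w^{k-1}-w^k)-\Delta_2^T\Delta u.$$

Monotonicity gives $\Delta_2^T\Delta u\ge0$, which proves the first part of (2.6). The second part is the monotonicity theorem of [10].

The bounds (2.7) follow from these identities. When $G=0$, use $A^TA\succeq cI$ together with $Aa_1=v_2-d_2$ and $A\Delta_1^k=v_2^{k-1}-v_2^k-\Delta u$. $\square$

In particular, a constant $R=R(L)\ge2$ bounds the norms of $z_i^*,u_i^*$ and of $z_i^k,u_i^k$ for $k\ge2$.

### 2.4 Sketch of Proof

Set

$$\eta=N^{-1/4},\qquad K=\lfloor N^{1/5}\rfloor,\qquad \vartheta=N^{-1/1280},\qquad T=\lceil\vartheta^{-64}\rceil.$$

The proof has four steps.

1) We show that a solution exists and that bounded approximate solutions are close to it (Section 3).

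2) By the worst-case rate, the solution can then be approximated using few products with $A$. On the subspaces explored by these products, we split $A$ into two nearly Gaussian parts (Section 4).

3) With this splitting we prove, for $p=4$ and in favorable cases for $p=3$ or $p=2$, that

$$h_{t'}^{p/2}\le\frac{Ch_t}{t'-t}+C\vartheta\qquad(t\ge1,\ \ t+3\le t'\le T).\tag{2.8}$$

4) We iterate (2.8) to obtain the rates (Section 6).

## 3 Stability

We begin with a concentration estimate. Call a function $F$ *admissible* if

$$|F(\xi)-F(\xi')|\le C(1+\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.$$

For $|\tau|\le1$, the following functions of $(\xi,\xi')$ are admissible:

$$\xi^T\xi',\quad \xi'^TZ_i(\xi),\quad \|Z_i(\xi)\|^2,\quad \varphi_i(Z_i(\xi)),\quad D_i(Z_i(\xi),U_i(\xi')),\quad \psi_i(\xi,\tau),\quad\bar\psi_i(\xi,\tau).$$

For $\varphi_i\circ Z_i$ and $\varphi_i^*\circ U_i$, this follows from the subgradient inequality. The minimizers defining $\psi_i$ and $\bar\psi_i$ have norms at most $3\|Z_i(\xi)\|$ and $3\|U_i(\xi)\|$. Using the minimizer for one argument as a trial point for another shows that these two functions are admissible, and also $C(1+\|\xi\|^2)$-Lipschitz in $\tau$.

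**Lemma 3.1** *Let $\mathcal G\in\Re^{n_i\times K}$ have independent $\mathcal N(0,1/N)$ entries, and let $F$ be admissible. With high probability, $\|\mathcal G\|\le3/2$ and, for all unit vectors $\omega,\omega'$,*

$$|F(\mathcal G\omega,\mathcal G\omega')-\mathbb EF(\mathcal G\omega,\mathcal G\omega')|\le C\eta.$$

**Proof.** The norm bound is standard [15]. Compose $F$ with the projection onto the ball of radius 3. This makes it $C$-Lipschitz, does not change its value when $\|\mathcal G\|\le3/2$, and changes its mean by $O(e^{-cN})$.

For fixed $\omega,\omega'$, Gaussian concentration bounds the probability of a deviation $\eta$ by $2e^{-cN\eta^2}$. Take a union bound over the at most $(3/\eta)^{2K}$ pairs from an $\eta$-net. Both the value and the mean are $C$-Lipschitz in $(\omega,\omega')$, which gives the claim. $\square$

Call $\xi\in\Re^{n_i}$ *typical* if $\|\xi\|\le2$ and each of

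$$\|Z_i(\xi)\|^2,\quad \xi^TZ_i(\xi),\quad\varphi_i(Z_i(\xi)),\quad\psi_i(\xi,\tau),\quad\bar\psi_i(\xi,\tau)\qquad(|\tau|\le1)$$

is within $C\eta$ of its mean at $\xi=g_i$. Apply Lemma 3.1 on an $\eta$-grid of values of $\tau$. It follows that, with high probability, every vector within $\eta$ of some $\mathcal G\omega$ with $\|\omega\|=1$ is typical.

For $z\in\Re^{n_i}$ and $u\in\Re^{n_j}$, define

$$f_i(z,u)=\varphi_i(z)+\varphi_j^*(u)-P_i,\qquad P_i=\mathbb E\varphi_i(Z_i(g_i))-\mathbb E\varphi_j(Z_j(g_j))+\chi_i-\chi_j.$$

Note that $P_1+P_2=0$.

**Lemma 3.2** *Let $\xi\in\Re^{n_i}$ and $\xi'\in\Re^{n_j}$ be typical. Suppose $f_i(z,u)<\infty$ and $\rho:=\|z\|\le R$. Put $e=\|\rho\xi'-u\|-\xi^Tz$ and*

$$\mathcal S=(\rho-1)^2+\|z-Z_i(\xi)\|^2+\|u-U_j(\xi')\|^2+D_i(z,U_i(\xi))+D_j(Z_j(\xi'),u).$$

*Then*

$$f_i(z,u)+e+C(e^2+\eta)\ge c\,\mathcal S\qquad\text{if }\|u\|\le R,\tag{3.1}$$

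$$f_i(z,u)+2e_+\ge c(\rho-1)^2-C\eta\qquad\text{for every }u.\tag{3.2}$$

**Proof.** Write $Z,U$ for $Z_i(\xi),U_i(\xi)$, and $Z',U'$ for $Z_j(\xi'),U_j(\xi')$. Put $\zeta=\rho\xi'-u$. Typicality gives

$$\varphi_i^*(U)=\chi_j-\chi_i-\mathbb E\varphi_i(Z_i(g_i))+O(\eta),\qquad Z'^Tu=\rho\chi_i-Z'^T\zeta+O(\eta).$$

Expanding the two gaps, we obtain

$$f_i(z,u)+e=D_i(z,U)+D_j(Z',u)+\chi_i(\rho-Z^Tz)+(\|\zeta\|-Z'^T\zeta)+O(\eta).\tag{3.3}$$

Suppose $\|u\|\le R$. Since $\|Z\|^2$ and $\|Z'\|^2$ equal $1+O(\eta)$,

$$\rho-Z^Tz\ge c\|z-\rho Z\|^2-C\eta,\qquad \|\zeta\|-Z'^T\zeta\ge c\big\|\zeta-\|\zeta\|Z'\big\|^2-C\eta.$$

Moreover,

$$\|\zeta\|=\xi^Tz+e=\rho\chi_j+O(\|z-\rho Z\|+|e|+\eta),\qquad u-\rho U'=\rho\chi_jZ'-\zeta.$$

Thus the left side of (3.1) is at least a constant times

$$D_i(z,U)+\|z-\rho Z\|^2+D_j(Z',u)+\|u-\rho U'\|^2.\tag{3.4}$$

Expression (3.4) is at least $\psi_i(\xi,\rho-1)+\bar\psi_j(\xi',\rho-1)$, which is at least $c(\rho-1)^2-C\eta$ by (A2). For $\rho>2$ we use here that these functions of $\tau$ are convex and minimized at $0$, hence nondecreasing for $\tau\ge0$. The triangle inequality now gives (3.1). The same argument works with any larger constant in place of $R$.

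For arbitrary $u$, (3.3) gives $f_i+e\ge-C\eta(1+\|\zeta\|)$. Also

$$f_i+2e_+=(f_i+e)+|e|,\qquad |e|\ge\|\zeta\|-2R.$$

This proves (3.2) when $\|u\|$ exceeds a sufficiently large constant. Otherwise $e^2\le C|e|$, and (3.1) gives

$$c(\rho-1)^2\le(f_i+e+C\eta)+C|e|.$$

Both summands are nonnegative, so (3.2) follows. $\square$

We use the following form of Gordon's theorem [9, 14]. For any real function $F$ on a set of pairs $(z,u)$, and independent $g_i,g_j$,

$$\mathbb P\Big(\inf\{F+2\|A_iz-u\|\}<0\Big)\le2\,\mathbb P\Big(\inf\big\{F+2\big(\big\|\|z\|g_j-u\big\|-g_i^Tz\big)_+\big\}\le0\Big).\tag{3.5}$$

This is the min-max comparison for $F+\omega^T(A_iz-u)$ over $\|\omega\|\le2$. It extends from finite sets by exhausting a countable dense subset of the graph of $F$.

**Theorem 3.1** *With high probability a solution exists, and every solution $z^*$ satisfies*

$$(\|z_i^*\|-1)^2+|f_i(z_i^*,u_j^*)|\le C\eta.$$

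*Moreover, every $\epsilon$-solution $z$ with $\|z_1\|,\|z_2\|\le R$ satisfies*

$$\|z-z^*\|^4\le C(\epsilon+\eta).\tag{3.6}$$

**Proof.** By (3.2) and (3.5), with high probability,

$$f_i(z,u)+2\|A_iz-u\|\ge c(\|z\|-1)^2-C\eta\qquad(\|z\|\le R,\ u\in\Re^{n_j}).\tag{3.7}$$

Take a saddle point $(z_1,z_2)$ of $\varphi_1(x)-\lambda^TAx-\varphi_2(\lambda)$ restricted to the two balls of radius 2. The domains of the $\varphi_i$ meet the interiors of these balls, so Fenchel duality gives

$$\sum_i\inf_u\{f_i(z_i,u)+2\|A_iz_i-u\|\}=0.$$

By (3.7), $\|z_i\|=1+O(\sqrt\eta)$. The ball constraints are therefore inactive, and $z$ is a solution.

For an $\epsilon$-solution with $\|z_i\|\le R$,

$$f_1(z_1,u_2)+f_2(z_2,u_1)=\sum_iz_i^T(u_i-A_jz_j)=O(\epsilon).$$

Thus (3.7) bounds both $|f_i|$ and $(\|z_i\|-1)^2$ by $C(\epsilon+\eta)$. The solution set is convex, so no solution can lie outside these balls.

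Finally, by convexity, $f_i\le C(\epsilon+\eta)$ at the midpoint of $(z_i,u_j)$ and $(z_i^*,u_j^*)$. Hence $z_i$, $z_i^*$ and their midpoint all have norm $1+O(\sqrt{\epsilon+\eta})$. The parallelogram law gives (3.6). $\square$

## 4 Splitting of the Matrix

Consider a procedure that learns about $A$ through $2K$ adaptive queries $q_s\mapsto A_iq_s$, with $i=1$ for odd $s$ and $i=2$ for even $s$. The queries on each side are orthonormal, and they span a subspace $V_i\subset\Re^{n_i}$. Any procedure using at most $K$ products with $A$ or $A^T$ can be put in this form, by orthogonalization and by adding dummy queries.

For a query on side $i$, let $\nu_s$ be the component of $A_iq_s$ orthogonal to all earlier queries on side $j$. Define

$$\Gamma_i=\sum_{s\text{ on side }i}\nu_sq_s^T,\qquad M_i=\Gamma_i^T\Gamma_j^T-\chi_1\chi_2I.$$

**Lemma 4.1** *We have*

$$A_iz=\Gamma_iz-\Gamma_j^Tz\qquad(z\in V_i).\tag{4.1}$$

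*With high probability, $\|\Gamma_i\|\le2$ and, for all unit $\omega,\omega'\in V_i$, the vector $\Gamma_i\omega$ is typical and*

$$\Gamma_i^T\Gamma_i\omega=\tfrac{n_j}N\omega+O(\eta),\qquad \Gamma_i^TZ_j(\Gamma_i\omega)=\chi_i\omega+O(\eta),\tag{4.2}$$

$$D_j(Z_j(\Gamma_i\omega),U_j(\Gamma_i\omega'))=\mathcal D_j(\|\omega-\omega'\|)+O(\eta).\tag{4.3}$$

**Proof.** Let $q_s$ be on side $i$ and $q_l$ on side $j$. If $l<s$, then $q_l^TA_iq_s=-q_s^TA_jq_l=-q_s^T\nu_l$. If $l>s$, then $q_s^T\nu_l=0$. This proves (4.1).

Given the earlier answers, the block of $A$ orthogonal to the earlier queries on both sides still has its original Gaussian law [2, 3]. Hence $\nu_s$ is conditionally the projection of a $\mathcal N(0,I/N)$ vector onto a subspace of codimension at most $K$.

Add independent Gaussian components in the missing directions. We obtain independent $\mathcal N(0,I/N)$ vectors $\tilde\nu_s$, and $q_{s+1}$ is a function of $\tilde\nu_1,\dots,\tilde\nu_s$. The variable $N\sum_s\|\tilde\nu_s-\nu_s\|^2$ is chi-squared with at most $2K^2$ degrees of freedom. So, with high probability, the matrix of $\Gamma_i$ in the query basis is within $\eta$ of the Gaussian matrix $\mathcal G_i$ with columns $\tilde\nu_s$.

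Now apply Lemma 3.1, noting that $\mathbb E(\mathcal G_i\omega')^TZ_j(\mathcal G_i\omega)=\chi_i\,\omega'^T\omega$. $\square$

For $z\in\Re^{n_i}$, let $\omega\in V_i$ be the unit vector along the projection of $z$ onto $V_i$. Let $\omega'\in V_j$ be the unit vector along $\Gamma_j^Tz$. Either is arbitrary if the corresponding vector vanishes. We write $\mathcal S(z,u)$ for the quantity in Lemma 3.2 with

$$\xi=\Gamma_j\omega',\qquad\xi'=\Gamma_i\omega.$$

**Lemma 4.2** *On the event of Lemma 4.1, suppose that $\|z\|,\|u\|\le R$, $f_i(z,u)<\infty$ and $\mathrm{dist}(z,V_i)\le\epsilon$, where $\eta\le\epsilon\le1$. Put $v=u-A_iz$. Then*

$$c\,\mathcal S(z,u)\le f_i(z,u)-\chi_j^{-1}v^T\Gamma_j^Tz+C(\|v\|^2+\epsilon),\tag{4.4}$$

$$\|z-\omega\|+\|\Gamma_j^Tz-\chi_j\omega'\|+\|\omega'-Z_j(\Gamma_i\omega)\|+\|M_iz\|\le C\big(\sqrt{\mathcal S(z,u)}+\|v\|+\epsilon\big).\tag{4.5}$$

**Proof.** Let $\rho=\|z\|$ and $\pi=\Gamma_j^Tz$. Since $\|z-\rho\omega\|\le2\epsilon$, (4.1) gives $\rho\xi'-u=\pi-v+O(\epsilon)$. Also

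$$\|\pi\|=\xi^Tz=\chi_j+O(\sqrt{\mathcal S}+\eta).$$

Thus $e=e_0+O(\epsilon)$, where $e_0=\|\pi-v\|-\|\pi\|$. We have $|e_0|\le\|v\|$ and

$$2\chi_je_0=\|v\|^2-2v^T\pi+e_0\big(2\chi_j-\|\pi-v\|-\|\pi\|\big).$$

Therefore

$$e\le-\chi_j^{-1}v^T\pi+C\big(\|v\|^2+\|v\|\sqrt{\mathcal S}+\epsilon\big).$$

Insert this in (3.1) and absorb $\|v\|\sqrt{\mathcal S}$ by Young's inequality. This proves (4.4).

The first two terms of (4.5) are bounded by the estimates above. For the third, compare $\rho\xi'-u=\pi-v+O(\epsilon)$ with

$$\rho\xi'-u=\xi'-U_j(\xi')+O(\sqrt{\mathcal S})=\chi_jZ_j(\xi')+O(\sqrt{\mathcal S}).$$

Applying $\Gamma_i^T$ to this comparison and using (4.2) bounds the fourth. $\square$

We now choose the queries so that they simulate the first $T$ steps of (2.4). Each $x$-subproblem has condition number at most $C$. Solve it by $C'T$ proximal gradient steps, each of which uses at most two products. Since an exact iteration is $C$-Lipschitz, the accumulated error is at most $C^Te^{-cC'T}\le\eta$ for a large constant $C'$. We also query each approximate iterate. In total this takes $O(T^2)\le K/2$ products, and it ensures that

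$$\mathrm{dist}(z_i^k,V_i)\le\eta\qquad(1\le k\le T).\tag{4.6}$$

The simulation is used only in the analysis. From now on we work on the intersection of the high-probability events above.

**Theorem 4.1** *We have $\mathcal S(z_i^*,u_j^*)\le C\vartheta^8$. There are unit vectors $\omega_i^*\in V_i$ such that*

$$\|z_i^*-\omega_i^*\|+\|z_i^*-Z_i(\Gamma_j\omega_j^*)\|+\|\Gamma_j^Tz_i^*-\chi_jz_j^*\|+\|M_iz_i^*\|\le C\vartheta.\tag{4.7}$$

**Proof.** By (2.6), $\sigma_T\le C/T$, so $z^T$ is a $C\vartheta^{32}$-solution. Then (3.6) and (4.6) give $\mathrm{dist}(z_i^*,V_i)\le C\vartheta^8$. Lemma 4.2 with $v=0$ proves the first claim.

Let $\omega,\omega'$ be the unit vectors associated with $z_i^*$. Put $Z=Z_i(\Gamma_j\omega')$ and $Z'=Z_j(\Gamma_i\omega)$. Write $\approx$ for equality up to $O(\vartheta^4)$. By the first claim and (4.5),

$$z_i^*\approx\omega\approx Z,\qquad \omega'\approx Z',\qquad\Gamma_j^Tz_i^*\approx\chi_j\omega',\qquad M_iz_i^*\approx0.$$

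By (4.1) and (4.2),

$$A_iZ\approx\Gamma_i\omega-\chi_j\omega'\approx U_j(\Gamma_i\omega),\qquad A_jZ'\approx\Gamma_j\omega'-\chi_i\omega\approx U_i(\Gamma_j\omega').$$

So $Z$ and $Z'$ form a $C\vartheta^4$-solution, and (3.6) gives $\omega'=z_j^*+O(\vartheta)$. Taking $\omega_i^*=\omega$ for each $i$ proves (4.7). $\square$

## 5 Contraction

In this section, either $p=4$, or $p\in\{2,3\}$ and

$$\text{for at least one }i,\qquad\mathcal D_i(\delta)\ge c\,\delta^p\quad\text{for all }\delta\in[0,2].\tag{5.1}$$

We first bound the error at a single iterate, at the price of an indefinite term.

**Lemma 5.1** *There is a constant $C_1$ such that, for $2\le k\le T$, the quantity*

$$\mathcal E_i=C_1(a^Td+\|v\|^2+\vartheta)-X_i,\qquad X_i=v_j^T\Gamma_j^Ta_i,$$

*satisfies $\|a_i\|^p+\|M_ia_i\|^2\le C\mathcal E_i$.*

**Proof.** For $\tau\in\{0,\frac12,1\}$, put

$$z^\tau=z_i^*+\tau a_i,\qquad u^\tau=u_j^*+\tau d_j,\qquad \mathcal S_\tau=\mathcal S(z^\tau,u^\tau).$$

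Then $u^\tau-A_iz^\tau=\tau v_j$, and

$$f_i(z^\tau,u^\tau)=f_i(z_i^*,u_j^*)+D_i(z^\tau,u_i^*)+D_j(z_j^*,u^\tau)+\tau v_j^Tz_j^*.\tag{5.2}$$

By convexity and (2.1), the two gaps sum to at most $\tau a^Td$. Substitute (5.2) into (4.4). By (4.7), the term $\tau v_j^Tz_j^*$ cancels $\tau\chi_j^{-1}v_j^T\Gamma_j^Tz_i^*$ up to $O(\vartheta)$. Hence

$$c\,\mathcal S_\tau\le\tau a^Td-\tau^2X_i/\chi_j+C(\|v\|^2+\vartheta).$$

For $C_1$ large enough, it follows that

$$\mathcal S_0+\mathcal S_{1/2}+\mathcal S_1+a^Td+\|v\|^2+\vartheta\le C\mathcal E_i.$$

Now (4.5) and (4.7) give $\|M_ia_i\|^2\le C\mathcal E_i$. The three points $z^\tau$ have norm $1+O(\sqrt{\mathcal E_i})$, so the parallelogram law gives $\|a_i\|^4\le C\mathcal E_i$. This settles $p=4$.

Assume (5.1). Let $\omega_\tau,\omega'_\tau$ be the unit vectors associated with $z^\tau$. Write $Z_\tau=Z_i(\Gamma_j\omega'_\tau)$ and $U_\tau=U_i(\Gamma_j\omega'_\tau)$. Convex functions that differ by an affine function have the same second difference, so

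$$D_i(z_i^*,U_{1/2})+D_i(z_i^k,U_{1/2})-2D_i(z^{1/2},U_{1/2})=D_i(z_i^k,u_i^*)-2D_i(z^{1/2},u_i^*)\le a^Td.$$

Thus $D_i(z_i^*,U_{1/2})\le C\mathcal E_i$. Since $\|z_i^*-Z_0\|\le C\vartheta^4$,

$$D_i(Z_0,U_{1/2})=D_i(z_i^*,U_{1/2})-D_i(z_i^*,U_0)+(z_i^*-Z_0)^T(U_{1/2}-U_0)\le C\mathcal E_i.$$

The same argument for $\varphi_j^*$ along $u^\tau$ gives $D_j(Z_j(\Gamma_i\omega_{1/2}),U_j(\Gamma_i\omega_0))\le C\mathcal E_i$.

Put $\delta=\|\omega_0-\omega_{1/2}\|$ and $\delta'=\|\omega'_0-\omega'_{1/2}\|$. By (4.3),

$$\mathcal D_i(\delta')+\mathcal D_j(\delta)\le C\mathcal E_i,$$

so $\min(\delta,\delta')^p\le C\mathcal E_i$. On the other hand, $z^\tau$ is within $C\sqrt{\mathcal E_i}$ of both $\omega_\tau$ and $Z_\tau$. Therefore

$$\|a_i\|\le C\min(\delta,\delta')+C\sqrt{\mathcal E_i}.$$

Since $\mathcal E_i\le C$ and $p\ge2$, the lemma follows. $\square$

The terms $X_1,X_2$ need not be small individually. However, a positive combination of them telescopes.

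**Theorem 5.1** *The assertion (2.8) holds.*

**Proof.** Unless indicated otherwise, sums run over $t+3\le k\le t'$. Put $S=\sum(\mathcal E_1+\mathcal E_2)$. For two sequences, write $\simeq$ if their sums differ by

$$O\big(h_t+\sqrt{h_tS}+(t'-t)\vartheta\big).$$

Proposition 2.1 gives

$$\sup_{k\ge t+2}\|a^k\|^2+\sum_{k\ge t+2}\big(\|\Delta^k\|^2+\|v^k\|^2+(a^k)^Td^k\big)\le Ch_t.\tag{5.3}$$

For any matrix $Q$ independent of $k$ with $\|Q\|\le C$, summation by parts and (5.3) yield

$$\Delta_1^TQa_2+a_1^TQ\Delta_2\simeq0,\qquad(\Delta_2^k-\Delta_2^{k-1})^TQa_2^k\simeq0.\tag{5.4}$$

Next, let $r_k=D_1(z_1^k,u_1^*)$, so that $0\le r_k\le(a^k)^Td^k$. Then

$$0\le r_{k-1}-r_k-\Delta_1^Td_1=D_1(z_1^{k-1},u_1^k)\le\Delta_1^T(A_2\Delta_2+v_1^{k-1}-v_1^k).$$

Hence $\Delta_1^Td_1\simeq0$. Since $A_2a_2=d_1-v_1$, we obtain

$$a_2^TA_1\Delta_1=-\Delta_1^TA_2a_2\simeq0.\tag{5.5}$$

Put $Y=\Delta_1^T\Gamma_1^Ta_2$. By (4.6), identity (4.1) holds for $\Delta_1$ up to $O(\eta)$. Thus (2.5), (5.4) and (5.5) give

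$$\beta X_1=\Delta_2^T\Gamma_2^Ta_1\simeq-a_2^T\Gamma_2^T\Delta_1\simeq-a_2^T(\Gamma_1-A_1)\Delta_1\simeq-Y,$$

$$X_2\simeq(J\Delta_1)^T\Gamma_1^Ta_2.$$

We claim that $X_2\simeq\mu Y$ for some $\mu\in[c,C]$. In the linearized case $J=rI$, so we take $\mu=r$.

In the original case $J=\beta A_1^TA_1$. Write $\alpha=\chi_1\chi_2$. Since $\Gamma_1^Ta_2\in V_1$, (4.1) and (4.2) give

$$A_1\Gamma_1^Ta_2=\Gamma_1\Gamma_1^Ta_2-\alpha a_2-M_2a_2,\qquad \Gamma_1^TA_1\Delta_1=(\tfrac mN-\alpha)\Delta_1-M_1\Delta_1+O(\eta).$$

Consequently,

$$X_2/\beta\simeq(\tfrac mN-\alpha)Y-(M_1\Delta_1)^T\Gamma_1^Ta_2-\alpha\,a_2^TA_1\Delta_1-(A_1\Delta_1)^TM_2a_2.$$

The third term is $\simeq0$ by (5.5). By (5.4), the second is $\simeq(M_1a_1)^T\Gamma_1^T\Delta_2$. This expression and the fourth term have sums $O(\sqrt{h_tS})$, by Lemma 5.1 and the Cauchy–Schwarz inequality. So the claim holds with $\mu=\beta(m/N-\alpha)$. By (2.2) and (A0), $\mu\ge\beta(m-n)/N\ge c$.

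It follows that $\beta\mu X_1+X_2\simeq0$. By (5.3), also $\beta\mu\,\mathcal E_1+\mathcal E_2\simeq0$. Since $\mathcal E_i\ge0$, absorbing the square root gives

$$S\le C\big(h_t+(t'-t)\vartheta\big).$$

Finally, (2.6) and (2.7) show that $h_{t'}^{p/2}\le h_k^{p/2}\le C(\|a^k\|^p+\sigma_k)$. Sum over $k$ and use Lemma 5.1 to obtain (2.8). $\square$

## 6 Non-ergodic Convergence Rate

Call the problem *separable by coordinates* if $\varphi_1$ and $\varphi_2$ are sums of functions of single coordinates. These functions may differ from one coordinate to another. For such problems, (5.1) holds automatically with $p=3$.

**Lemma 6.1** *If (A1) and (A2) hold and the problem is separable by coordinates, then (5.1) holds with $p=3$.*

**Proof.** Let $\bar Z_i=\mathbb EZ_i(g_i)$. At $\delta=\sqrt2$ the two Gaussian copies are independent, so $W_i(\sqrt2)=1-\|\bar Z_i\|^2$. By (2.3),

$$\mathcal D_1(\sqrt2)+\mathcal D_2(\sqrt2)=\chi_1\|\bar Z_1\|^2+\chi_2\|\bar Z_2\|^2.$$

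Use (A2) at $\tau=-1$, with the trial points $z=\bar Z_1$ and $u=\mathbb EU_2(g_2)=-\chi_2\bar Z_2$. Jensen's inequality gives

$$1/L\le\mathcal D_1(\sqrt2)+\mathcal D_2(\sqrt2)+\|\bar Z_1\|^2+\chi_2^2\|\bar Z_2\|^2.$$

Hence $\mathcal D_i(\sqrt2)\ge c$ for some $i$, which we now fix.

Let $P_l(s)\in[0,1]$ be the almost everywhere derivative of the $l$-th coordinate function of $\chi_iZ_i$, evaluated at $s/\sqrt N$. By (2.1),

$$\mathcal D_i(\delta)=\frac1{2\chi_iN}\sum_l\kappa_l(\delta),\qquad\kappa_l(\delta)=\mathbb E\Big[\int_IP_l\int_I(1-P_l)\Big].\tag{6.1}$$

Here $I$ is the interval with center $\sqrt{1-\delta^2/4}\,\zeta$ and length $\delta|\zeta'|$, where $\zeta,\zeta'$ are independent standard normal variables.

Fix $M\ge1$. Any two points of $[-M,M]$ at distance at most $\delta$ both lie in $I$ with probability at least $c_M\delta$. For $\delta\le1$, it suffices that the center is within $\delta$ of one of them and $|\zeta'|\ge4$. For $\delta\ge1$, it suffices that $|\zeta|\le1$ and $|\zeta'|\ge2M+2$.

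Divide $[-M,M]$ into equal cells of length between $\delta/4$ and $\delta/2$. Let $\pi_s$ be the mean of $P_l$ on cell $s$, and let $\bar\pi$ be its mean on $[-M,M]$. Then

$$\kappa_l(\delta)\ge c_M\delta^3\sum_{|s-s'|\le1}\pi_s(1-\pi_{s'}).$$

For any two cells,

$$(\pi_s-\pi_{s'})_+\le\pi_s(1-\pi_{s'})\le\pi_s(1-\pi_s)+(\pi_s-\pi_{s'})_+.$$

Chaining through adjacent cells shows that the sum dominates every product $\pi_s(1-\pi_{s'})$. It therefore dominates their average $\bar\pi(1-\bar\pi)$.

On the other hand, $\kappa_l(\sqrt2)\le4M^2\bar\pi(1-\bar\pi)+\epsilon_M$, where $\epsilon_M=\mathbb E[|I|^2;\,I\not\subset[-M,M]]$ is evaluated at $\delta=\sqrt2$. Thus

$$\kappa_l(\delta)\ge c_M\delta^3\big(\kappa_l(\sqrt2)-\epsilon_M\big).$$

Sum over $l$. Since $\epsilon_M\to0$, a sufficiently large $M=M(L)$ gives the result. $\square$

**Theorem 6.1** *Assume (A0)–(A2), and let $\gamma=1/4000$. With probability at least $1-Ce^{-c\sqrt N}$, problem (1.1) has a saddle point. Moreover, for every saddle point $w^*$ and all $t\ge1$,*

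$$\|x^t-x^*\|^2+\|\lambda^t-\lambda^*\|^2\le C(\epsilon_t+N^{-\gamma}),\qquad\|w^t-w^{t+1}\|_H^2\le\frac Ct(\epsilon_t+N^{-\gamma}).\tag{6.2}$$

*The constants depend only on $L$, and one may take*

*(a) $\epsilon_t=1/t$ in general;*

*(b) $\epsilon_t=1/t^2$ if the problem is separable by coordinates;*

*(c) $\epsilon_t=e^{-ct}$ if $B=I$, $\mathcal Y=\Re^m$ and $\theta_2(y)=\frac12\|y\|^2$.*

**Proof.** Theorem 5.1 applies with $p=4$ in case (a), and with $p=3$ in case (b) by Lemma 6.1. In case (c), $Z_2$ and $U_2$ are affine with positive scalar slopes bounded below. Hence $\mathcal D_2(\delta)\ge c\,\delta^2m/N$, and by (2.2) we may take $p=2$.

Let $C_2$ be a large constant, and suppose $h_t\le\ell\le C$ with $\ell^{p/2}\ge C_2\vartheta$. By (2.8), another $O(\ell^{1-p/2})$ iterations reduce $h$ to at most $\ell/2$, provided they end by time $T$.

Start from $h_1\le C$ and halve repeatedly. Level $\ell$ is reached after $O(\ell^{1-p/2})$ iterations if $p>2$, and after $O(\log(C/\ell))$ iterations if $p=2$. Down to the level $(C_2\vartheta)^{2/p}$, these counts are at most $C/\vartheta\le T$. Since $h_t$ is nonincreasing,

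$$h_t\le C(\epsilon_t+\vartheta^{2/p})\qquad\text{for all }t\ge1.$$

Now $\vartheta^{2/p}\le N^{-\gamma}$. The first bound in (6.2) follows from (2.7), and for $t=1$ from the Lipschitz property of (2.4). The second follows from (2.6), which gives $\sigma_{t+1}\le2h_{\lceil t/2\rceil}/t$. $\square$

The constraint violation at $w^k$ is $\|v_2^k\|$. Since $\theta_2(y^k)=\varphi_2^*(u_2^k)$, identity (5.2) shows that the objective error is $O(\|v^k\|)$. For $t\le N^{\gamma/2}$, both errors are therefore $O(1/t)$ in case (a) and $O(t^{-3/2})$ in case (b).

In contrast, the average of the first $t$ iterates has constraint violation exactly $\|\lambda^0-\lambda^t\|/(\beta t)$. When $\lambda^0=0$ and $t\ge C$, this is of order $1/t$.

## 7 Optimality

We first verify (A1) and (A2) for a linear objective over a convex set:

$$\min\{\bar c^Tx\mid Ax+y=0,\ y\in\mathcal Y\},\qquad\|\bar c\|=1,\quad0\in\mathcal Y.\tag{7.1}$$

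**Lemma 7.1** *Let $\Pi$ be the projection of $g_2$ onto $\mathcal Y/\rho$. Suppose that, for some $\rho\in[1/L,L]$,*

$$\mathbb E\,g_2^T(g_2-\Pi)=n/N,\qquad\kappa:=\mathbb E\,\Pi^T(g_2-\Pi)\ge1/L.$$

*Then (7.1) satisfies (A1) and (A2), with a constant depending only on $L$.*

**Proof.** Put $\alpha=n/N$. We have $Z_1(\xi)=(\xi-\bar c)/\chi_1$ and $Z_2(\rho g_2)=\rho(g_2-\Pi)/\chi_2$. By the Cauchy–Schwarz inequality,

$$\alpha-\kappa=\mathbb E\|g_2-\Pi\|^2\ge\alpha^2\ge\kappa^2.$$

Substitution verifies (A1) with

$$\rho_1=\rho,\qquad\rho_2^2=\frac{\alpha-\kappa}{\alpha\kappa},\qquad\chi_2=\rho\sqrt{\alpha\kappa},\qquad\chi_1=\alpha/\chi_2.$$

Since $\varphi_1^*$ is the indicator of $\{\bar c\}$, we have $\bar\psi_1=\tau^2$. This gives (A2) for $i=2$.

For $i=1$, write $Z=Z_2(\rho g_2)$, $U=\rho\Pi$ and $s=Z^TU\ge0$. For $u\in\mathcal Y$, the gap is $D=Z^T(U-u)\ge0$, and

$$\|Z\|\,\|u-(1+\tau)U\|\ge|D+\tau s|.$$

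Separating the cases $D\ge|\tau|s/2$ and $D<|\tau|s/2$, we get, when $s>0$,

$$\bar\psi_2\ge\tau^2\min\{s/2,\ s^2/(4\|Z\|^2)\}.$$

We have $\mathbb Es\ge c$ and $\mathbb Es^2+\mathbb E\|Z\|^2\le C$. So $s\ge c$ and $\|Z\|\le C$ with probability at least $c$, which proves (A2). $\square$

The lemma applies to every convex body $\mathcal Y$ lying between two centered balls of fixed radii, when $n/m$ stays in a compact subset of $(0,1)$. Indeed, the first expectation is continuous in $\rho$, and it tends to $0$ and to $m/N$ at the two ends, uniformly in $N$. Moreover,

$$\Pi^T(g_2-\Pi)\ge c\|g_2-\Pi\|,\qquad\alpha^2\le\mathbb E\|g_2\|^3\,\mathbb E\|g_2-\Pi\|.$$

It also applies to the Gaussian case of Borgwardt's model [4] of a random linear program,

$$\min\{\bar c^Tx\mid Ax\le N^{-1/2}\mathbf 1\},\qquad\|\bar c\|=1,\qquad\tfrac1L\le\tfrac nm\le\tfrac12-\tfrac1L.\tag{7.2}$$

Here $\mathcal Y=\{y\mid y\ge-N^{-1/2}\mathbf 1\}$. For a standard normal $\zeta$, the first condition reads $\mathbb P(\zeta>1/\rho)=n/m$, and then

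$$\kappa=\frac m{N\rho}\,\mathbb E(\zeta-1/\rho)_+\ge c.$$

We return to the normalization $\rho_1=\rho_2=1$. Let $V_i^s$ be the span of the queries on side $i$ among $q_1,\dots,q_s$. The next lemma limits the progress that one query can make.

**Lemma 7.2** *For any query procedure of Section 4, with high probability, for all $s<2K$ and all unit $\omega\in V_j$,*

$$\mathrm{dist}\big(Z_i(\Gamma_j\omega),V_i^{s+1}\big)\ge W_i\big(\sqrt2\,\mathrm{dist}(\omega,V_j^s)\big)^{1/2}-C\eta.$$

**Proof.** Fix $s$ and the coordinates of $\omega$ in the query basis. Write $\mathcal G_j\omega=\xi+\xi'$, where $\xi$ uses the columns revealed by time $s$. Given $\tilde\nu_1,\dots,\tilde\nu_s$, both $\xi$ and $V_i^{s+1}$ are fixed, while $\xi'$ has the law of $\mathrm{dist}(\omega,V_j^s)\,g_i$.

Let $\varsigma(\xi)^2$ be the total conditional variance of $Z_i(\xi+\xi')$. By the Gaussian Poincaré inequality, its variance in any fixed direction is at most $C/N$. Its conditional mean squared distance from $V_i^{s+1}$ is therefore at least $\varsigma(\xi)^2-CK/N$.

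This distance is $C$-Lipschitz in $\xi'$, and $\varsigma$ is $C$-Lipschitz in $\xi$. Also

$$\mathbb E\,\varsigma(\xi)^2=W_i\big(\sqrt2\,\mathrm{dist}(\omega,V_j^s)\big).$$

Two applications of Gaussian concentration prove the inequality for fixed $s$ and $\omega$, with failure probability at most $Ce^{-c\sqrt N}$.

Both sides are $C$-Lipschitz in $\omega$. For the right side, this holds because $(\mathbb E\varsigma^2)^{1/2}$ is the $L^2$ distance of $Z_i(\mathcal G_j\omega)$ from its conditional mean. A union bound over $s$ and an $\eta$-net completes the proof. $\square$

**Theorem 7.1** *Consider the random linear program (7.2).*

*(a) Under (A0), both the original and the linearized ADM satisfy (6.2) with $\epsilon_t=1/t^2$, with high probability.*

*(b) Let $1\le t\le cN^\gamma$. Suppose a possibly randomized algorithm accesses $A$ only through $t$ adaptively chosen products with $A$ or $A^T$. Then, with high probability, its output $\hat x$ satisfies $\|\hat x-x^*\|\ge c/t$ for every optimal $x^*$.*

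**Proof.** Part (a) follows from Lemma 7.1 and Theorem 6.1(b).

For (b), note first that $\mathcal D_1=0$. In formula (6.1) for $\mathcal D_2$, each $P_l$ is the indicator of a half-line, so the product vanishes unless $I$ contains its endpoint. For $\delta\le\sqrt2$, the center of $I$ has bounded density and is independent of its length. Hence

$$\mathcal D_i(\delta)\le C\delta^3\qquad(i=1,2,\ \ 0\le\delta\le\sqrt2).\tag{7.3}$$

Condition on the internal randomness of the algorithm. Run its queries first, then query $\hat x$, and then run the simulation of Section 4 with parameters satisfying (A0). This uses at most $K$ products, so Theorem 4.1 applies. Moreover, $\hat x\in V_1^{2t+2}$.

Define

$$m_s=\min_i\ \chi_i\,\mathrm{dist}(\omega_i^*,V_i^s)^2,$$

so that $m_0\ge c$. The function $W_i$ is nondecreasing on $[0,\sqrt2]$. Indeed, if $g_i$ is the endpoint of a Brownian path on $[0,1]$, then $W_i(\delta)$ is the expected conditional variance of $Z_i(g_i)$ given the path up to time $1-\delta^2/2$.

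Thus Lemma 7.2, (4.7), (2.3) and (7.3) show that, for $\ell\ge0$,

$$m_s\ge\ell\quad\Longrightarrow\quad m_{s+1}\ge\ell-C\ell^{3/2}-C\vartheta.$$

We have $(s+1)^{-2}-(s+2)^{-2}\ge\frac34(s+1)^{-3}$. So for a small constant $c_0$, induction gives

$$m_s\ge\frac{c_0}{(s+1)^2}\qquad\text{whenever }s\le c\,\vartheta^{-1/3}.$$

This range includes $s=2t+2$. Therefore

$$\|\hat x-x^*\|\ge\mathrm{dist}(\omega_1^*,V_1^{2t+2})-C\vartheta\ge c/t.\qquad\square$$

The linearized ADM uses two products per iteration. On (7.2), for $t\le cN^{\gamma/2}$, its last iterate is therefore at distance of exact order $1/t$ from the solution. In this range, averaging, restarting or anchoring can improve that distance by at most a constant factor. We do not know whether the residual exponents in Theorem 6.1, or the distance exponent in its case (a), are sharp.
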